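# Tight Bounds for Offline ML API Selection from the Arithmetic of API Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of machine learning APIs must divide a budget among $K$ services over $N$ queries. FrugalMCT (Chen, Zaharia and Zou, 2022) does this with one dual price and, offline, loses at most $1/N$ in estimated accuracy. We determine how far this guarantee can be improved. We assume a fixed number $K\ge3$ of APIs with distinct costs, i.i.d. accuracy estimates with a positive continuous density, and a binding budget at which every API is used. All bounds hold in probability.

If some cost ratio is irrational, $N$ times the loss of the best single price has an explicit limit law, which shows that both the rate and the constant of the guarantee are sharp. For almost every cost vector, the integrality gap is $N^{-2+2/K+o(1)}$, and revising $N^\beta$ decisions ($0<\beta<1/K$) lowers the loss to $N^{-1-(K-2)\beta+o(1)}$ and no further. For these costs the exact optimum can be found in linear time, yet branch-and-bound on single queries, without cuts, needs $\exp(N^{1/K+o(1)})$ nodes. For *every* cost vector, we determine the gap and the logarithm of the tree size up to constant factors, provided the total budget is randomly perturbed by at most the cost of one call.

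## 1 Introduction

Commercial prediction APIs differ in cost and in the inputs they handle well. For example, the image tagging services studied by Chen, Zaharia and Zou (2022) charge 6, 10 and 15 dollars per 10,000 queries. Given an accuracy estimate for each query and each API, the best use of a budget is a multiple-choice knapsack problem in which *all queries share one cost vector*.

Their system, FrugalMCT, sends each query to the API that maximizes estimated accuracy minus $p$ times cost. Their Theorem 4.2 shows that a suitable dual price $p$ comes within $1/N$ of the integer optimum. However, the proof compares both strategies with the linear programming (LP) relaxation. It does not say where the optimum lies between the price rule and the LP bound, or what is needed to reach it. This leads to our question: *how much of the last $1/N$ can be recovered, and with how much work?*

The known theory of random knapsacks suggests an integrality gap of $O(\log^2N/N^2)$ and branch-and-bound trees of polynomial size. Both predictions fail for shared costs. Leftover budget can be spent only in integer combinations of a few fixed numbers, so spending it is a problem of Diophantine approximation.

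**Contributions.** Under Assumption 3.1, we prove four results.

1. We define a number $M_N\in[N^{1/K},N^{1/2}]$ from the rational approximations of the costs and show that the integrality gap is $\Theta(M_N^2/N^2)$. This holds for almost every cost vector at each admissible budget, and for every cost vector at a slightly perturbed budget (Theorem 4.2).
2. When some cost ratio is irrational, we find the limit law of the price rule's loss. The $1/N$ guarantee is sharp, including its constant (Theorem 4.3).
3. For almost every cost vector, we find the trade-off between loss and number of revised decisions, and we remove the loss in linear time (Theorem 4.4).
4. In the cases of item 1, the smallest branch-and-bound tree has size $\exp(\Theta(M_N))$, and sum-of-squares relaxations need degree $\Omega(M_N)$ to close more than half of the gap (Theorem 4.5).

## 2 Related Work

**ML API selection:** FrugalML (Chen et al., 2020) and FrugalMCT (Chen et al., 2022) introduced budgeted selection among prediction APIs. FrugalMCT also has an online guarantee. Limits on online regret in the two-option case are given by Bray (2019), Besbes et al. (2022) and Zhang (2026). We study only the offline guarantee.

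**Random integer programs:** With independent uniform weights and profits, the knapsack integrality gap is of order $\log^2N/N^2$ in our normalization (Lueker, 1982; Goldberg and Marchetti-Spaccamela, 1984). The upper bound extends to several constraints and other coefficient distributions, including some integer ones (Dyer and Frieze, 1989; Borst et al., 2020, 2022). Dey et al. (2021) deduce polynomial bounds for branch-and-bound. We borrow from this literature the reduced-cost identity, the repair of an LP solution by cheap changes, and the node-counting argument. The arithmetic formula for the gap and the exponent $1/K$ are, to our knowledge, new.

**Hard knapsacks:** Jeroslow (1974) gave a parity obstruction to branch-and-bound, and Grigoriev (2001) proved its sum-of-squares counterpart. Our solver lower bounds locate this obstruction inside a random instance and determine its size. Krishnamoorthy and Pataki (2009) construct hard knapsacks whose weights are nearly parallel to a short integer vector. In our setting Dirichlet's theorem supplies such a vector for any costs.

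**Geometry of numbers:** Aliev et al. (2016) bound integrality gaps of integer knapsacks in a fixed number of variables with a linear objective. Here the number of variables grows, and changing the API counts incurs a quadratic penalty. Our upper bound uses Khinchine's flatness theorem.

## 3 Preliminaries

**Notation.** We write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer. For random $X_N$, the statement $X_N=N^{\alpha+o(1)}$ means that $\log X_N/\log N\to\alpha$ in probability.

**MLaaS market.** The APIs are $0,\dots,d$, where $d=K-1$ and API $0$ is the base service. After deducting the base fee from the budget and rescaling, the add-on costs are
$$0=c_0<c_1<\dots<c_d=1,\qquad \gamma=\min_k(c_k-c_{k-1}).$$
Query $n$ has estimated accuracies $\mathbf a_n=(a_{n0},\dots,a_{nd})\in[0,1]^K$. A strategy $s\in\{0,\dots,d\}^N$ has accuracy $r(s)=\frac1N\sum_na_{n,s(n)}$ and cost $c(s)=\sum_nc_{s(n)}$. It is feasible if $c(s)\le B$.

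Let $s^*$ be an optimal feasible strategy and $r^*=r(s^*)$. The LP relaxation allows fractional assignments $Z\ge0$ with $\sum_kZ_{nk}=1$. Its value is $r^{LP}$, and the *integrality gap* is $\Gamma=r^{LP}-r^*$.

**The price rule.** Let $s^p(n)$ maximize $a_{nk}-pc_k$, with ties going to the cheaper API. Both cost and accuracy of $s^p$ are nonincreasing in $p\ge0$. The best feasible price rule is therefore
$$\bar s=s^{p^*},\qquad p^*=\min\{p\ge0:c(s^p)\le B\}.$$
FrugalMCT's guarantee is $r^*-r(\bar s)\le1/N$. Let $h(s)$ be the number of queries on which $s$ and $\bar s$ differ. For a random query, put $\pi_k(p)=\Pr[s^p(n)=k]$ and $S(p)=\sum_kc_k\pi_k(p)$.

**Assumption 3.1.** $K\ge3$ is fixed. The $\mathbf a_n$ are i.i.d. with a continuous, strictly positive density $f$ on $[0,1]^K$. The total budget satisfies $|B-Nb|\le1$, where $b=S(p_0)$ for a fixed $p_0\in(0,1)$.

This assumption is in force throughout. The condition on $p_0$ says that the budget binds and that no API is priced out. It admits every $b$ in the interval $(S(1),S(0))$.

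## 4 Limits of Price-Based Selection

This section states the results. Appendix B contains the proofs.

### 4.1 The integrality gap

**Definition 4.1.** For integers $q\ge1$ let $\Delta_q=\max_k\|qc_k\|$, and set
$$Q_N=\min_{q\ge1}\max\{q,\;N\Delta_q^2\},\qquad M_N=\sqrt{N/Q_N}.$$
The costs are *generic* if $\min_{q\le X}\Delta_q=X^{-1/(K-2)-o(1)}$ as $X\to\infty$.

A small $\Delta_q$ means that all costs are nearly multiples of $1/q$. Dirichlet's theorem gives $Q_N\le N^{1-2/K}$, so every cost vector satisfies
$$N^{1/K}\le M_N\le N^{1/2}.\tag{4.1}$$
Almost every cost vector is generic by the Borel–Cantelli lemma, since $\Delta_q<q^{-(1+\eta)/(K-2)}$ holds on a set of measure $O(q^{-1-\eta})$.

Our lower bounds use either of two conditions.

- **(A)** Some $q$ attaining $Q_N$ has $N\Delta_q^2\ge1$.
- **(B)** The budget $B$ is uniform on $[Nb,Nb+1]$, independently of the data.

For generic costs, a minimizer $q\le N^{1-2/K}$ has $N\Delta_q^2\ge N^{1-2/K-o(1)}$. Hence (A) holds for large $N$, and $M_N=N^{1/K+o(1)}$.

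**Theorem 4.2.** *For every $\epsilon>0$ there is $C$ such that, for large $N$, with probability at least $1-\epsilon$,*
$$\Gamma\le C\,\frac{M_N^2}{N^2},\qquad\text{and, under (A) or (B),}\qquad\Gamma\ge\frac1C\,\frac{M_N^2}{N^2}.$$
*The constant and the threshold for $N$ depend only on $\epsilon,K,\gamma,p_0,\min f$ and $\max f$.*

The arithmetic of the costs thus enters only through $M_N$. For generic costs, $\Gamma=N^{-2+2/K+o(1)}$.

### 4.2 The loss of a single price

As $p$ increases, a query switches to cheaper APIs. For $j<k$, let $\lambda_{jk}(p)\,dp$ be the probability that it switches from $k$ to $j$ at a price in $dp$. These functions are positive and continuous on $(0,1)$; see Appendix A.

**Theorem 4.3.** *If some $c_k$ is irrational, then $N(r^*-r(\bar s))$ converges in distribution to $p_0U$, where $U$ has density on $[0,1)$ proportional to*
$$g(x)=\sum_{j<k}\lambda_{jk}(p_0)\,\mathbf 1\{x<c_k-c_j\}.$$

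The term $(j,k)=(0,d)$ makes $g$ positive on all of $[0,1)$. So for any $\theta<p_0$, with probability bounded away from zero, every feasible price rule loses more than $\theta/N$. Since $p_0$ may be arbitrarily close to $1$, the guarantee $1/N$ cannot be replaced by $\theta/N$ for any $\theta<1$.

### 4.3 Improving on the price rule

**Theorem 4.4.** *Suppose the costs are generic.*

1. *For fixed $0<\beta<1/K$, the least loss $r^*-r(s)$ among feasible strategies with $h(s)\le N^\beta$ is $N^{-1-(K-2)\beta+o(1)}$.*
2. *The optimum satisfies $h(s^*)=N^{1/K+o(1)}$.*
3. *Algorithm 1 in Appendix A uses $O(N)$ arithmetic operations and returns an optimal strategy with probability tending to one.*

The price rule differs from an LP optimum on at most one query. Part 2 shows that it differs from the integer optimum on polynomially many.

### 4.4 Lower bounds for general-purpose solvers

A *box* restricts each query $n$ to a nonempty set $A_n$ of APIs. Its *bound* is the value of the restricted LP, or $-\infty$ if that LP is infeasible. A *branch-and-bound tree* starts from the full box, splits one set $A_n$ into two nonempty parts at each internal node, and has bound at most $r^*$ at every leaf. This includes ordinary branching on variables, with any branching rule and any primal heuristic. It does not include cutting planes.

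**Theorem 4.5.** *Assume (A) or (B). For every $\epsilon>0$ there is $C$, with the same dependence as in Theorem 4.2, such that for large $N$, with probability at least $1-\epsilon$:*

1. *Every branch-and-bound tree has at least $\exp(M_N/C)$ leaves.*
2. *Best-bound-first search, with any branching rule, creates at most $\exp(CM_N)$ nodes.*
3. *Every sum-of-squares relaxation of degree at most $M_N/C$ has value at least $r^*+\Gamma/2$.*

These are limits of particular methods. For fixed $K$ and rational input the problem is solvable in polynomial time, because only the $K$ API counts need to be declared integer (Lenstra, 1983).

## 5 Examples

| Costs | Budget | Integrality gap | Smallest tree |
|---|---|---|---|
| rational | as in (B) | $\Theta(N^{-1})$ | $\exp\Theta(N^{1/2})$ |
| $(0,1/\sqrt2,1)$ | any admissible | $\Theta(N^{-4/3})$ | $\exp\Theta(N^{1/3})$ |
| generic | any admissible | $N^{-2+2/K+o(1)}$ | $\exp(N^{1/K+o(1)})$ |

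**Three APIs.** For costs $(0,1/\sqrt2,1)$, the inequality $|q^2-2y^2|\ge1$ for integers $y$ gives $\Delta_q\ge1/(4q)$. Hence (A) holds for large $N$, and $M_N=\Theta(N^{1/3})$. Replacing $1/\sqrt2$ by the nearest multiple of $1/N$ changes $\Delta_q$ by at most $q/N$, which is negligible for $q\le N^{1/3}$. The same bounds therefore hold for costs with $O(\log N)$ bits.

**Rational costs.** If the least common denominator is a fixed $q$, then $Q_N=q$ for large $N$. The costs 6, 10 and 15 give $q=15$. Some condition on the budget is necessary here. If $qB$ is an integer, the leftover $B-c(\bar s)$ is an integer combination of the costs with bounded coefficients, and Lemma B.5(i) gives $\Gamma=O(\log N/N^2)$. Thus rounding the budget removes most of the gap for fixed rational costs. For generic costs, no adjustment of $B$ by at most one call, made before seeing the data, does so.

## 6 Conclusion

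The $1/N$ guarantee of FrugalMCT is the best possible for a single dual price. Under Assumption 3.1 and for generic costs, the loss can be removed in linear time, but doing so changes $N^{1/K+o(1)}$ decisions. The same exponent governs the integrality gap and the size of branch-and-bound trees. We leave open the case of several simultaneous budgets, and lower bounds for branch-and-bound with cutting planes.

---

**Outline.** Appendix A gives the LP identity, the algorithm and the cited tools. Appendix B proves five lemmas and then the theorems. The letter $C$ denotes a constant that may change from line to line.

## A Technical Details

**Switches.** Almost surely, no three APIs tie on a query at any price, and no two queries switch at the same price. Thus $c(s^p)$ is a right-continuous step function whose downward jumps lie in $[\gamma,1]$. If $p^*>0$, exactly one query switches at $p^*$, say from $k$ to $j$, and the leftover budget satisfies
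$$u:=B-c(\bar s)\in[0,c_k-c_j)\subseteq[0,1).$$

A change of variables shows that $\lambda_{jk}(p)$ equals $c_k-c_j$ times the integral of $f$ over
$$\{\mathbf a\in[0,1]^K:\ a_k-pc_k=a_j-pc_j\ge a_i-pc_i\text{ for all }i\},$$
taken in the coordinates other than $a_k$. So $\lambda_{jk}\le\max f$. It is positive on $(0,1)$, and continuous by dominated convergence.

**Reduced costs.** Put $\rho_{nk}=\max_j(a_{nj}-p^*c_j)-(a_{nk}-p^*c_k)\ge0$. For an integral or fractional assignment $Z$, let $\rho(Z)=\sum_{n,k}\rho_{nk}Z_{nk}$ and $\sigma(Z)=B-c(Z)$. If $p^*>0$, then
$$N\big(r^{LP}-r(Z)\big)=\rho(Z)+p^*\sigma(Z).\tag{A.1}$$
Indeed, $Nr(Z)+\rho(Z)+p^*\sigma(Z)$ does not depend on $Z$. Both $\rho$ and $\sigma$ are nonnegative for feasible $Z$. Both vanish if we start from $\bar s$ and move a fraction $u/(c_k-c_j)$ of the switching query to API $k$.

**Counts.** Let $\nu_k$ be the number of queries that $\bar s$ sends to API $k$, and let $\nu'=(\nu_1,\dots,\nu_{d-1})$. For $w\in\mathbb Z^{d-1}$ define $v(w)\in\mathbb Z^K$ by
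$$v_k=w_k\ \ (0<k<d),\qquad v_d=\Big\lfloor B-\sum_{0<k<d}c_kw_k\Big\rfloor,\qquad v_0=N-\sum_{k\ge1}v_k.$$
Let $x(w)=B-\mathbf c\cdot v(w)$, the fractional part of $B-\sum_kc_kw_k$. Any strategy with $0\le\sigma<1$ has counts of the form $v(w)$. In particular, $\nu=v(\nu')$ and $u=x(\nu')$ when $p^*>0$. Increasing $w_k$ by one transfers one unit of $v(w)$ to API $k$, from API $0$ or API $d$.

**Algorithm 1.**

1. Compute $\bar s$ and $\nu$. Set $H=\lceil N^{1/(K-1)}\rceil$.
2. Starting at $\nu'$, visit all integer $w$ with $\|w-\nu'\|_\infty\le H$ in $O(H^{K-2})$ unit steps. Maintain a most accurate strategy with counts $v(w)$.
3. Return the best strategy visited.

If $p^*=0$ or some visited count is not positive, the algorithm returns $\bar s$.

**Sum of squares.** A degree-$D$ pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$. It satisfies $G=0$ if $\tilde{\mathbb E}[PG]=0$, and $G\ge0$ if $\tilde{\mathbb E}[P^2G]\ge0$, for all $P$ that the degree allows. The relaxation maximizes $\tilde{\mathbb E}\,r(Z)$ subject to $Z_{nk}^2=Z_{nk}$, $\sum_kZ_{nk}=1$ and $\sigma(Z)\ge0$.

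**Cited tools.** We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and the following results.

- **Dirichlet's theorem** (Cassels, 1957). For real $X>1$, some integer $1\le q\le X$ has $\Delta_q\le X^{-1/(K-2)}$.
- **Flatness theorem** (see Kannan and Lovász, 1988). There is $\omega=\omega(d)\ge1$ such that a convex body $P\subset\mathbb R^d$ contains an integer point whenever $\max_{z\in P}y\cdot z-\min_{z\in P}y\cdot z\ge\omega$ for all nonzero $y\in\mathbb Z^d$.
- **Relative deviations** (Boucheron et al., 2005, Section 5.1). For a class of sets of bounded VC dimension, with probability $1-O(1/N)$, every set $E$ in the class contains between $\frac12N\Pr[E]-C\log N$ and $2N\Pr[E]+C\log N$ of $N$ i.i.d. samples.
- **Grigoriev (2001).** For an integer $m\ge4$ and real $\alpha\in[m,m+1)$, some degree-$m$ pseudo-expectation on $x_1,\dots,x_{2m}$ satisfies $x_i^2=x_i$ and $\sum_ix_i=\alpha$.

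## B Proofs

Let $\tau=\frac12\min(p_0,1-p_0)$ and $J=[\tau,1-\tau]$. The estimates for a fixed budget are uniform over $|B-Nb|\le1$, so they also hold under (B).

### B.1 Helpful Lemmas

For $j\ne k$, let $E_{jk}(p,t)$ be the set of $\mathbf a$ for which price $p$ selects $j$ and $(a_j-pc_j)-(a_k-pc_k)\le t$.

**Lemma B.1.** *Let $p<p'$ lie in $J$. Then $\Pr[E_{jk}(p,t)]\le Ct$ for all $t\ge0$, and $\Pr[E_{jk}(p,t)]\ge t/C$ for $t\le\tau/2$. Moreover,*
$$\pi_k(p)\ge1/C,\qquad|\pi_k(p)-\pi_k(p')|\le C(p'-p),\qquad S(p)-S(p')\ge(p'-p)/C.$$
*The bounds that involve only $p$ hold on all of $J$.*

*Proof.* Given the other coordinates, $E_{jk}(p,t)$ confines $a_k$ to an interval of length $t$. This proves the upper bound.

In the coordinates $y_i=a_i-pc_i$, the unit cube contains $[0,\tau]^K$. Take $y_j\in[\tau/2,\tau]$, $y_k\in[y_j-t,y_j)$, and all other $y_i\in[0,\tau/2)$. This is a subset of $E_{jk}(p,t)$ of volume $(\tau/2)^{K-1}t$, which gives the lower bounds on $\Pr[E_{jk}]$ and on $\pi_j$.

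A query that selects $j$ at $p$ and $k\ne j$ at $p'$ lies in $E_{jk}(p,p'-p)$. This gives the Lipschitz bound. Finally, a query in $E_{d0}(p,\min\{p'-p,\tau/2\})$ no longer selects $d$ at $p'$, so its cost falls by at least $\gamma$. No query's cost rises, and the bound on $S$ follows. ∎

**Lemma B.2.** *For each $\epsilon>0$ there is $A\ge1$ such that, for large $N$, with probability at least $1-\epsilon$,*
$$p^*\in I:=\Big[p_0-\frac A{\sqrt N},\,p_0+\frac A{\sqrt N}\Big],\qquad\nu'\in\mathcal W:=\big\{w\in\mathbb Z^{d-1}:|w_k-N\pi_k(p_0)|\le A\sqrt N\ \ \forall k\big\}.\tag{B.1}$$
*There are also a constant $C_0$ and an event $\mathcal G$ of probability $1-o(1)$ on which $p^*\in J$ and the following hold.*

1. *For all $t\ge0$, at most $C_0(Nt+\log N)$ pairs $(n,k)$ with $k\ne\bar s(n)$ have $\rho_{nk}\le t$.*
2. *For all $j\ne k$ and $m\le N^{2/3}$, at least $m$ queries have $\bar s(n)=j$ and $\rho_{nk}\le C_0(m+\log N)/N$.*
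3. *Every strategy with $h(s)\ge4C_0\log N$ has $\rho(s)\ge h(s)^2/(8C_0N)$.*

*Proof.* Let $D=\sup_p\max_k|\#\{n:s^p(n)=k\}-N\pi_k(p)|$. The events $\{s^p(n)\ge k\}$ are monotone in $p$, so $D/\sqrt N$ is bounded in probability by the DKW inequality.

We have $|c(s^p)-NS(p)|\le KD$. When $D=O(\sqrt N)$ and $N$ is large, Lemma B.1 therefore shows that $s^p$ is feasible at $p=p_0+C(D+1)/N$ and infeasible at $p=p_0-C(D+1)/N$. This locates $p^*$. The Lipschitz bound then gives $|\nu_k-N\pi_k(p_0)|\le C(D+1)$ for all $k$. This proves (B.1), and also that $p^*\in J$ with probability $1-o(1)$.

Each $E_{jk}(p,t)$ is cut out by $K$ halfspaces, so these sets have bounded VC dimension. The relative deviation bound holds for all $p$ at once, including $p^*$. Together with Lemma B.1 it gives parts 1 and 2.

For part 3, apply part 1 with $t=h(s)/(4C_0N)$. At least half of the changed queries have reduced cost above $t$. ∎

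**Lemma B.3.** *Let $\mu_p$ be the multinomial law with $N-1$ trials and probabilities $\pi(p)$, and let $e_j$ be the $j$th unit vector. For fixed $B$ and large $N$,*
$$\Pr[\nu'=w,\ p^*\in I]=N\sum_{j<k}\mathbf 1\{x(w)<c_k-c_j\}\int_I\lambda_{jk}(p)\,\mu_p\big(v(w)-e_j\big)\,dp.\tag{B.2}$$
*This probability is at most $CA\,N^{-(d-1)/2}$.*

*Proof.* Suppose query $n$ switches from $k$ to $j$ at $p\in I$, and the other queries have counts $v(w)-e_j$ under $s^p$. The total cost then drops at $p$ from $\mathbf c\cdot v(w)+c_k-c_j$ to $\mathbf c\cdot v(w)$. Hence $p=p^*$ exactly when $x(w)<c_k-c_j$.

Given $\mathbf a_n$, the counts of the other queries have law $\mu_p$. Exactly one triple $(n,j,k)$ describes the switch at $p^*$, so summing over triples gives (B.2).

All $\pi_k(p)$ are at least $1/C$, so Stirling's formula gives $\max\mu_p\le CN^{-d/2}$. Since $|I|=2A/\sqrt N$, the bound follows. ∎

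**Lemma B.4.** *For every integer $q\ge1$ and every feasible strategy $s$,*
$$\|qu\|\le q\,\sigma(s)+2\Delta_q\,h(s).\tag{B.3}$$
*Moreover, let $0<\theta\le1/2$ and $\epsilon>0$.*

- *(a) If $N\Delta_q^2\ge1$ and $N$ is large, then $\Pr[\|qu\|\le\theta]\le\epsilon+C_\epsilon(\theta+\Delta_q)$.*
- *(b) Under (B), $\Pr[\|qu\|\le\theta]\le2\theta(2+1/\gamma)$.*

*Proof.* We have $qu=q\sigma(s)+\sum_n(qc_{s(n)}-qc_{\bar s(n)})$. Each of the $h(s)$ nonzero summands is within $2\Delta_q$ of an integer. This proves (B.3).

(a) Work on the event (B.1), where $u=x(\nu')$. Choose $k$ with $\|qc_k\|=\Delta_q$; necessarily $0<k<d$. Fix the coordinates of $w\in\mathcal W$ other than $w_k$.

As $w_k$ varies, $qx(w)$ agrees modulo 1 with an arithmetic progression of step $\pm\Delta_q$ and span at most $2A\sqrt N\Delta_q$. This progression meets at most $2A\sqrt N\Delta_q+2\le4A\sqrt N\Delta_q$ of the intervals $[i-\theta,i+\theta]$, $i\in\mathbb Z$. It has at most $2\theta/\Delta_q+1$ terms in each. So at most
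$$(3A\sqrt N)^{d-2}\cdot4A\sqrt N\,(2\theta+\Delta_q)$$
points of $\mathcal W$ have $\|qx(w)\|\le\theta$. Multiply by the bound of Lemma B.3.

(b) Condition on the data. The values of $c(s^p)$ are $\gamma$-separated. They cut $[Nb,Nb+1]$ into at most $2+1/\gamma$ intervals, on each of which $u$ equals $B$ minus a constant. Each interval has length at most 1, so its subset with $\|qu\|\le\theta$ has measure at most $2\theta$. ∎

**Lemma B.5.** *On $\mathcal G$, for large $N$, the following hold.*

- *(i) For every $z\in\mathbb Z^d$ with $\ell=\|z\|_1\le N^{2/3}$, some strategy has $h(s)=\ell$, $\sigma(s)=u-\sum_kc_kz_k$ and $\rho(s)\le C_0\ell(\ell+\log N)/N$.*
- *(ii) Let $Q\ge1$ and $1\le m\le\sqrt N$, and suppose $\Delta_q\ge1/m$ for all integers $1\le q<Q$. Then some feasible strategy has $h(s)\le Cm$ and*
$$N\big(r^{LP}-r(s)\big)\le C\Big(\frac1Q+\frac{m(m+\log N)}N\Big).$$

*Proof.* (i) For each $k\ge1$, move $z_k$ queries from API $0$ to API $k$ if $z_k>0$, and $|z_k|$ queries the other way if $z_k<0$. By Lemma B.2(2), each kind of move has at least $\ell$ candidates of reduced cost at most $C_0(\ell+\log N)/N$. There are $\ell$ moves in total, so distinct queries can be chosen greedily.

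(ii) Consider the parallelepiped
$$P=\Big\{z\in\mathbb R^d:\ |z_k|\le\omega m\ \ (k<d),\quad0\le u-\sum_{k=1}^dc_kz_k\le\omega/Q\Big\}.$$
Let $y\in\mathbb Z^d$ be nonzero, with its sign chosen so that $q=y_d\ge0$. Since
$$y\cdot z=q\sum_kc_kz_k+\sum_{k<d}(y_k-qc_k)z_k,$$
the width of $P$ in direction $y$ is
$$\frac{q\omega}Q+2\omega m\sum_{k<d}|y_k-qc_k|.$$
If $q=0$, the sum is at least 1. If $1\le q<Q$, it is at least $1/m$. If $q\ge Q$, the first term is at least $\omega$. The width is thus always at least $\omega$, and $P$ contains an integer point $z$.

Since $c_d=1$ and $0\le u<1$, this point has $\|z\|_1\le Cm$. Apply (i) and (A.1). ∎

### B.2 Proof of Theorem 4.2

By (4.1), $M_N/\log N\to\infty$. Also $1/Q_N=M_N^2/N$.

*Upper bound.* Every $q<Q_N$ has $N\Delta_q^2\ge Q_N$, that is, $\Delta_q\ge1/M_N$. Lemma B.5(ii) with $Q=Q_N$ and $m=M_N$ gives $N\Gamma\le CM_N^2/N$ on $\mathcal G$.

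*Lower bound.* Let $q$ attain $Q_N$, chosen as in (A) if that condition is used. Then $q\le Q_N$ and $\Delta_q\le1/M_N\le N^{-1/K}$. By Lemma B.4 there is $\theta=\theta(\epsilon)>0$ such that, for large $N$, both $\mathcal G$ and $\|qu\|>\theta$ hold with probability at least $1-\epsilon$. Applying (B.3) to $s^*$ gives
$$\theta<Q_N\,\sigma(s^*)+2h(s^*)/M_N.$$
Hence $\sigma(s^*)\ge\theta/(2Q_N)$ or $h(s^*)\ge\theta M_N/4$. By (A.1), the bound $p^*\ge\tau$ and Lemma B.2(3),
$$N\Gamma\ge\min\Big\{\frac{\tau\theta}2,\ \frac{\theta^2}{128C_0}\Big\}\frac{M_N^2}N.\qquad∎$$

### B.3 Proof of Theorem 4.3

By (A.1), $N(r^*-r(\bar s))=p^*u-N\Gamma$ on $\mathcal G$. Every $\Delta_q$ is positive, so $Q_N\to\infty$, and $N\Gamma\to0$ in probability by Theorem 4.2. Also $p^*\to p_0$ in probability. It remains to show that $u$ converges in distribution to $U$.

Fix $\epsilon$ and $A$ as in Lemma B.2, and set
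$$W(w)=N\int_I\mu_p\big(v(w)-e_0\big)\,dp\le CA\,N^{-(d-1)/2}.$$
For $w\in\mathcal W$ we have $v(w)=N\pi(p_0)+O(\sqrt N)$. Uniformly over $p\in I$ and count vectors $v$ in this range, for $i\ne j$,
$$\frac{\mu_p(v+e_i-e_j)}{\mu_p(v)}=\frac{v_j\,\pi_i(p)}{(v_i+1)\,\pi_j(p)}=1+o(1).$$
Consequently, a unit step in $w$ changes $W(w)$ by a factor $1+o(1)$. By (B.2) and the continuity of $\lambda_{jk}$, we also have, uniformly on $\mathcal W$,
$$\Pr[\nu'=w,\ p^*\in I]=(1+o(1))\,g(x(w))\,W(w).\tag{B.4}$$

Consider the measure on $\mathbb R/\mathbb Z$ that puts mass $W(w)$ at $x(w)$ for each $w\in\mathcal W$. Its total mass is bounded, and each face of $\mathcal W$ contributes $O(N^{-1/2})$. Choose $k$ with $c_k$ irrational. Increasing $w_k$ by one rotates $x(w)$ by $-c_k$. Every subsequential weak limit of the measure is therefore invariant under an irrational rotation, and so is a multiple of Lebesgue measure.

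The function $g$ is bounded and has finitely many discontinuities. By (B.4), every limit of the law of $u$, restricted to the event (B.1), is thus a multiple of $g(x)\,dx$. Its mass lies in $[1-\epsilon,1]$. Letting $\epsilon\to0$ completes the proof. ∎

### B.4 Proof of Theorem 4.4

For generic costs, $N\Gamma\le N^{-(K-2)/K+o(1)}$ on $\mathcal G$. Fix a small $\eta>0$.

*Part 1, lower bound.* Dirichlet's theorem gives $q\le N^{(K-2)(\beta+\eta)}$ with $\Delta_q\le N^{-\beta-\eta}$. Genericity gives $\Delta_q\ge N^{-\beta-\eta-o(1)}\ge N^{-1/2}$. By Lemma B.4(a), $\|qu\|\ge N^{-\eta/2}$ with probability tending to one.

For every feasible $s$ with $h(s)\le N^\beta$, (B.3) then yields $q\sigma(s)\ge N^{-\eta/2}-2N^{-\eta}$. By (A.1), for large $N$,
$$N\big(r^{LP}-r(s)\big)\ge N^{-(K-2)(\beta+\eta)-\eta}.$$
Since $\beta<1/K$, this is more than twice $N\Gamma$ when $\eta$ is small and $N$ is large. So $N(r^*-r(s))$ is at least half of it.

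*Part 1, upper bound.* By genericity, Lemma B.5(ii) applies with $Q=N^{(K-2)(\beta-2\eta)}$ and $m=N^{\beta-\eta}$. It gives a feasible $s$ with $h(s)\le N^\beta$ and
$$N\big(r^*-r(s)\big)\le C\big(N^{-(K-2)(\beta-2\eta)}+N^{2\beta-1}\big).$$
The second term is smaller than the first because $K\beta<1$. As $\eta$ is arbitrary, part 1 follows.

*Part 2.* We have $\rho(s^*)\le N\Gamma\le CM_N^2/N$, so Lemma B.2(3) gives $h(s^*)\le CM_N$. By part 1, $h(s^*)>N^\beta$ with probability tending to one for each $\beta<1/K$.

*Part 3.* With probability tending to one, $p^*>0$, all $\nu_k\ge N/C$, $h(s^*)\le H$, and $\sigma(s^*)\le N\Gamma/\tau<1$. In that case all visited counts are positive, and the counts of $s^*$ are among them. Every visited strategy is feasible, so the output is optimal.

For the running time, there are at most $dN$ switching prices. Weighted median selection finds $p^*$ among them in $O(N)$ operations. The strategy $\bar s$ is optimal for its own counts, since $\rho(\bar s)=0$.

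Each step of the walk transfers one unit of count between two APIs. In a transportation problem, augmenting along a shortest residual path preserves optimality (Ahuja et al., 1993, Section 9.7). Here the residual graph contracts to $K$ nodes, and arc $j\to k$ has length $\min\{a_{nj}-a_{nk}:s(n)=j\}$. We keep these minima in heaps, built in $O(N)$ operations. An augmentation moves at most $d$ queries and takes $O(\log N)$ operations. The total is $O(N+H^{K-2}\log N)=O(N)$. ∎

### B.5 Proof of Theorem 4.5

Work on the event where $\mathcal G$ and both bounds of Theorem 4.2 hold.

*Step 1: a cube of strategies with small reduced cost.* Let $m=\lfloor\kappa M_N\rfloor$ for a small constant $\kappa>0$. For large $N$ we have $m\ge\log N$. By Lemma B.2(2), we can choose $m$ queries to move from API $0$ to API $d$, and $m$ to move from $d$ to $0$, each at reduced cost at most $2C_0m/N$.

For $x\in[0,1]^{2m}$, let $Z_x$ give the $i$th chosen query weight $x_i$ on API $d$ and $1-x_i$ on API $0$, and agree with $\bar s$ elsewhere. If $\kappa$ is small enough, then
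$$\sigma(Z_x)=m+u-\sum_ix_i,\qquad\rho(Z_x)\le4C_0m^2/N\le N\Gamma/2.$$
By (A.1),
$$\sum_ix_i=m+u\quad\Longrightarrow\quad Z_x\text{ is LP-feasible and }r(Z_x)\ge r^*+\Gamma/2.\tag{B.5}$$

*Step 2: part 1.* The leaves of a tree partition the set of all strategies. Suppose a leaf contains $Z_x$ and $Z_{x'}$ for distinct binary vectors $x,x'$, each with exactly $m$ ones. Choose $i$ with $x_i=0$ and $x'_i=1$. The leaf allows both APIs $0$ and $d$ for this query, so its LP contains $Z_{x+ue_i}$. By (B.5) its bound exceeds $r^*$, a contradiction. The tree therefore has at least $\binom{2m}m\ge2^m$ leaves.

*Step 3: part 2.* Best-bound-first search splits only nodes whose bound is at least $r^*$. By (A.1), such a node contains a fractional assignment with $\rho\le N\Gamma$. Choosing the smallest reduced cost in each $A_n$ gives a strategy in the node, possibly infeasible, with $\rho(s)\le N\Gamma$. Each strategy lies in at most $dN$ internal nodes, because these nodes form a path.

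It remains to count such strategies. Put $\zeta=N/M_N$. By Lemma B.2(1),
$$\sum_n\sum_{k\ne\bar s(n)}e^{-\zeta\rho_{nk}}\le\int_0^\infty\zeta e^{-\zeta t}\,C_0(Nt+\log N)\,dt=C_0(M_N+\log N).$$
Since $\zeta N\Gamma\le CM_N$,
$$\#\{s:\rho(s)\le N\Gamma\}\le e^{\zeta N\Gamma}\prod_n\Big(1+\sum_{k\ne\bar s(n)}e^{-\zeta\rho_{nk}}\Big)\le e^{CM_N}.$$
The tree has at most $2dNe^{CM_N}+1$ nodes, and (4.1) absorbs the prefactor.

*Step 4: part 3.* Take Grigoriev's degree-$m$ pseudo-expectation with $\alpha=m+u$, and substitute $Z=Z_x$. The substitution is affine, so it does not raise degrees. It satisfies the assignment constraints, and it satisfies the budget constraint with equality.

The vector $\tilde{\mathbb E}x$ lies in $[0,1]^{2m}$, and its coordinates sum to $m+u$. The objective is linear, so (B.5) gives $\tilde{\mathbb E}\,r(Z)\ge r^*+\Gamma/2$. ∎
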